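# A Short Proof of Regularity for Globally Optimal Free Flight Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Borndörfer, Jocas and Weiser states that the minimum flight time in a stationary wind field has a bounded Hessian up to the cut locus, once the nearly conjugate points are removed. We give a short proof from the maximum principle and the inverse function theorem, with no structure theory for the singular set. The proof also shows that the statement needs one proviso: it fails for an exceptional null set of maximum exit times. We determine this set exactly, prove the theorem in every other case, and give a small change of definition under which it always holds.

## 1 Introduction

A cruising aircraft burns fuel for as long as it is aloft, so routes that exploit the wind save both money and emissions. Without a prescribed airway network, finding the fastest route is Zermelo's navigation problem [11]. This problem can have many local minimizers. The global ones are encoded in the value function $u$, which solves a Hamilton-Jacobi-Bellman (HJB) equation.

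Bornemann and Rasch [2] discretized such equations by linear finite elements, and Rasch [10] obtained a first order error bound involving $\sup\|u_{xx}\|$. To apply it to free flight, Borndörfer, Jocas and Weiser [1] constructed a domain $\Omega_\tau$ that reaches up to the singular set $\Sigma$ but omits a region around the conjugate set $\Gamma$. Their main result [1, Thm. 2] says that restricting the problem to $\Omega_\tau$ does not change $u$, and that $u_{xx}$ is bounded there. Their proof follows a sequence of destinations in the plane and distinguishes three positions of its limit. It uses Pignotti's theorems on smoothness off $\Sigma\cup\Gamma$ and on the finite number of optimal trajectories [9], Mennucci's identity $\overline\Sigma=\Sigma\cup\Gamma$ [8], and a decomposition into regular regions near a singular point.

We work instead on the cylinder that parametrizes the trajectories. There the Hessian is continuous wherever one determinant is nonzero, so $\Sigma$ needs no separate treatment. The theorem then follows from the continuity of the exit time and one compactness argument. In the plane, this continuity comes from a sign change of the determinant. None of the structural results above is used, and $C^2$ data suffice in place of $C^3$.

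The individual tools are classical. The Hessian formula (4) is also the basis of the proof in [1]. The inverse function argument is the usual method of characteristics, see [4, 9]. The cut time is known to be continuous, and even Lipschitz for smoother data, by Li and Nirenberg [7] and Castelpietra and Rifford [5]. The closest model for Lem. 2 is [5], which also uses the concatenation of minimizers and the persistence of conjugate times under perturbation. Cannarsa, Cheng, Hong and Wei [3] estimate second order regularity by the reciprocal of the remaining cut time. That estimate degenerates at $\Sigma$ and does not give the present bound.

One correction is unavoidable. The proof in [1] takes for granted that $\overline{\Omega}_\tau$ contains no conjugate point. This can fail, and the theorem with it, when a conjugate point is reached exactly at the maximum exit time.

Sec. 2 sets up the problem, proves the theorem, and characterizes the exceptional case. Sec. 3 gives a wind field in which that case occurs. One short computation is placed in the appendix. We do not revisit the discretization results of [1].

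## 2 A Characteristic Approach

Let $\overline v>0$ be the airspeed and $w\in C^2(\mathbb R^2,\mathbb R^2)$ a wind field with $\|w\|<\overline v$. A *flight* is a Lipschitz curve with $\|y_t-w(y)\|=\overline v$ almost everywhere. The origin set $\mathcal K$ is closed, with compact $C^2$ boundary and outer unit normal $\nu$. Flights depart from $\xi\in\partial\mathcal K$ at time $g(\xi)$, where $g\in C^2(\partial\mathcal K)$.

For $x\notin\operatorname{int}\mathcal K$, the *value function* $u(x)$ is the earliest arrival time at $x$, and flights attaining it are *optimal*. If $g$ is the minimum flight time from an origin $x_0\in\operatorname{int}\mathcal K$, as in [1], then so is $u$. The function $u$ is locally Lipschitz, and its HJB equation is

$$H(x,u_x)=0,\quad u|_{\partial\mathcal K}=g,\qquad H(x,p):=\overline v\|p\|+w(x)^Tp-1. \tag{1}$$

As in [1], the *solution of (1) on a subdomain* is the earliest arrival time among flights that stay in that subdomain after departure.

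We make explicit the two boundary conditions behind the description of optimal flights by characteristics. Here $g_x$ is the tangential gradient.

* **(B1)** A flight of positive duration from $\partial\mathcal K$ can reach a point $\xi\in\partial\mathcal K$ only after time $g(\xi)$.
* **(B2)** For each $\xi\in\partial\mathcal K$ there is $p_0(\xi)=g_x(\xi)+\mu(\xi)\nu(\xi)$ with $H(\xi,p_0)=0$ and $H_p(\xi,p_0)^T\nu>0$.

They say that optimal flights leave $\mathcal K$ for good, and do so transversally. Both hold automatically for constant $g$. The formulas $y(\xi,0)=\xi$ and $y(\xi,u(x))=x$ in [1] correspond to the normalization $g=0$.

On the half-cylinder $P:=\{z=(\xi,t)\mid \xi\in\partial\mathcal K,\ t\ge g(\xi)\}$, define $y(z)$ and $p(z)$ by

$$y_t=H_p(y,p),\quad p_t=-H_x(y,p),\qquad (y,p)|_{t=g(\xi)}=(\xi,p_0(\xi)). \tag{2}$$

The implicit function theorem gives $p_0\in C^1$. The system conserves $H=0$, so solutions exist for all times with $p\neq0$, and $y,p\in C^1(P)$. We write $y_z,p_z$ for their Jacobians, with $\xi$ measured by arc length, and put $J:=\det y_z$. By (B2), $J(\xi,g(\xi))\ne0$.

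From control theory we use only Filippov's existence theorem and the maximum principle, see, e.g., [6], in the following form:

> Every $x\notin\mathcal K$ is reached by an optimal flight. Every optimal flight has a costate $p$ satisfying the differential equations in (2), with $H(y,p)=0$ and with $p-g_x$ normal to $\partial\mathcal K$ at departure.

There is no abnormal case because $\|w\|<\overline v$. By convexity of $H$ in $p$, any such initial costate other than $p_0$ steers into $\mathcal K$, which (B1) rules out. Thus every optimal flight is an initial piece of some $y(\xi,\cdot)$.

### 2.1 Regularity of the Value Function

Call $z=(\xi,t)$ an *optimal parameter* of $y(z)$ if $y(z)\notin\operatorname{int}\mathcal K$ and $u(y(z))=t$. These parameters form a closed set $O\subset P$. The singular and conjugate sets are

$$\Sigma:=\{x\notin\mathcal K\mid u\text{ is not differentiable at }x\},\qquad \Gamma:=y(O\cap\{J=0\}).$$

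**Definition 1 ($\tau$-nearly Conjugate Points [1]).** Fix $t_{\max}>\max g$ and $\tau>0$. The *exit time* $t(\xi)$ is the first time at which $y(\xi,t)\in\Sigma\cup\Gamma$ or $t=t_{\max}$. The *exit point* is $e(\xi):=y(\xi,t(\xi))$. With all parameters taken in $P$, set

$$
\begin{aligned}
E&:=\{\xi\in\partial\mathcal K\mid e(\xi)\in\Sigma\cup\Gamma\},\\
N&:=\{\xi\in E\mid \|e(\xi)-e(\xi')\|\le\tau\overline v\text{ for some }\xi'\text{ with }e(\xi')\in\Gamma\},\\
\Gamma_\tau&:=\{y(\xi,t)\mid \xi\in N,\ t(\xi)-\tau\le t\le t(\xi)\},\\
\Omega_\tau&:=\{y(\xi,t)\mid g(\xi)<t<t(\xi)\}\setminus\Gamma_\tau .
\end{aligned}\tag{3}
$$

The set $N$ combines the two families in [1, Def. 2]. Trajectories are understood to end at their exit time, as in [1, Fig. 1].

**Definition 2 (Exceptional Times).** We call $t_{\max}$ *exceptional* if some $\xi$ with $t(\xi)=t_{\max}$ and $J(\xi,t_{\max})=0$ is not an interior point of $E$ in $\partial\mathcal K$.

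In particular, $t_{\max}$ is not exceptional unless $u=t_{\max}$ at some conjugate point.

**Lemma 1 (Optimal Flights).**

(a) *An optimal flight is determined by its final position and velocity.*

(b) *If $z\in O$ and $u$ is differentiable at $x=y(z)\notin\mathcal K$, then $u_x(x)=p(z)$, and $z$ is the only optimal parameter of $x$.*

*Proof.* Let $z\in O$ and $x=y(z)$. By (1) and (2), the line $\{v\mid p(z)^Tv=1\}$ is tangent to the circle $\|v-w(x)\|=\overline v$ at $y_t(z)$. So position and velocity determine $p(z)$. Solving (2) backwards until $\partial\mathcal K$ is met recovers the flight, by (B1). This proves (a).

The function $u$ grows at rate at most one along every flight, and at rate one along an optimal flight. Hence $\{v\mid u_x(x)^Tv=1\}$ is the same tangent, so $p(z)=u_x(x)$, and this determines the flight as before. ∎

Call $z\in O$ *regular* if $J(z)\neq0$ and $z$ is the only optimal parameter of $y(z)$. By (B1) and (B2), every $(\xi,g(\xi))$ is regular.

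**Lemma 2 (Exit Time).**

(a) *The regular parameters form an open subset of $P$, and $z\in O$ is regular exactly when $y(z)\notin\Sigma\cup\Gamma$. If $z$ is regular and $y(z)\notin\mathcal K$, then $u$ is $C^2$ near $y(z)$, with*

$$u_{xx}(y(z))=p_z(z)\,y_z(z)^{-1}. \tag{4}$$

(b) *The parameter $(\xi,t)$ is regular for $t<t(\xi)$ and optimal for $t=t(\xi)$. The exit time is continuous.*

*Proof.* (a) Let $z$ be regular. By the inverse function theorem, $y$ is a diffeomorphism on a neighborhood $U$ of $z$. We may assume that $y(U)$ avoids $\operatorname{int}\mathcal K$, using (B2) if $t=g(\xi)$. Since $O$ is closed, $\partial\mathcal K$ is compact and $u$ is continuous, the optimal parameters of points tending to $y(z)$ tend to $z$. So for $z'$ near $z$, every optimal parameter of $y(z')$ lies in $U$ and therefore equals $z'$. Thus $z'$ is regular.

Near $y(z)\notin\mathcal K$, it follows that $u$ is the $t$-component of $(y|_U)^{-1}$, hence $C^1$. Lem. 1(b) gives $u_x=p\circ(y|_U)^{-1}$, which proves $u\in C^2$ and (4). In particular $y(z)\notin\Sigma\cup\Gamma$. The converse follows from Lem. 1(b) and the definition of $\Gamma$.

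(b) At the first time when $(\xi,t)$ is not regular, it is still optimal, because $O$ is closed. By (a), $t(\xi)$ is therefore the first exit time from the open set of regular parameters, capped at $t_{\max}$. This gives the first assertion and lower semicontinuity.

For upper semicontinuity, suppose that $\xi_i\to\xi$ and $t(\xi_i)\to T>s:=t(\xi)$. Then $(\xi,T)$ is optimal, and $(\xi,s)$ is optimal but not regular. Any optimal flight to $y(\xi,s)$, continued along $y(\xi,\cdot)$ until time $T$, is again optimal. By Lem. 1(a), it departs from $\xi$. So regularity can fail only through $J(\xi,s)=0$.

By Lem. 3 in the appendix, $J(\xi,\cdot)$ changes sign at $s$. For large $i$, the function $J(\xi_i,\cdot)$ then also changes sign near $s$. It thus vanishes before time $t(\xi_i)$, a contradiction. ∎

**Theorem 1 (Regularity).** *For every $\tau>0$, the set $\Omega_\tau$ is open, $u\in C^2(\Omega_\tau)$, and the solution of (1) on $\Omega_\tau$ equals $u$. If $t_{\max}$ is not exceptional, then*

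$$\sup_{x\in\Omega_\tau}\|u_{xx}(x)\|<\infty .$$

*Proof.* A regular parameter shares its image with no other optimal parameter. By Lem. 2, therefore,

$$\Omega_\tau=y(P_\tau),\qquad P_\tau:=\{(\xi,t)\mid g(\xi)<t<t(\xi)-\tau\mathbf 1_N(\xi)\}.$$

So the optimal flight to a point of $\Omega_\tau$ stays in $\Omega_\tau$, and the solution on $\Omega_\tau$ equals $u$. By Lem. 2, $e$ is continuous and $E$ is closed. Since $\Gamma\cap\{u\le t_{\max}\}=y(O\cap\{J=0,\ t\le t_{\max}\})$ is compact, $N$ is closed too. Hence $P_\tau$ is open, so is its diffeomorphic image $\Omega_\tau$, and $u$ is $C^2$ there.

By (4), it remains to show that $J$ has no zero on the compact set $\overline{P}_\tau$, because $p_zy_z^{-1}$ is then continuous on that set. Continuity of the exit time gives $\overline{P}_\tau\subset\{t\le t(\xi)\}$. Let $(\xi,t)$ be a zero of $J$ with $t\le t(\xi)$. By Lem. 2(b), $t=t(\xi)$ and $e(\xi)\in\Gamma$.

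All $\xi'$ near $\xi$ lie in $E$. If $t(\xi)<t_{\max}$, this holds because $t(\xi')<t_{\max}$. Otherwise it holds because $t_{\max}$ is not exceptional. Since $e$ is continuous, all $\xi'$ near $\xi$ even lie in $N$. Over these points, $P_\tau$ ends at time $t(\xi')-\tau<t-\tau/2$. Hence $(\xi,t)\notin\overline{P}_\tau$. ∎

**Remark 1.** Replace "$\xi\in E$" by "$\xi\in\partial\mathcal K$" in the definition of $N$. The proof then has no need of $E$, and Thm. 1 holds for *every* $t_{\max}$. The change only removes the last $\tau$ time units of those flights that are stopped by $t_{\max}$ within distance $\tau\overline v$ of a conjugate exit point.

**Remark 2.** For nonconstant $g$, one may prefer to cap the time elapsed since leaving $\mathcal K$. This replaces $t_{\max}$ by $t_{\max}+g(\xi)$. The proofs above use only that the cap is continuous in $\xi$, so they cover this convention as well.

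### 2.2 Localizing the Exceptional Times

The proof of the regularity theorem is complete. We now show that its proviso excludes only cases in which the bound is false, and that these are rare.

**Theorem 2 (Exceptional Times).** *If $t_{\max}$ is exceptional, then $\sup_{\Omega_\tau}\|u_{xx}\|=\infty$ for every $\tau>0$. If $w$, $\partial\mathcal K$ and $g$ are $C^3$, the exceptional values form a Lebesgue null set.*

*Proof.* Take $\xi$ as in Def. 2 and $\xi_i\to\xi$ with $\xi_i\notin E$. Then $t(\xi_i)=t_{\max}$ and $\xi_i\notin N$, so $(\xi_i,t_{\max}-1/i)\in P_\tau$ for large $i$. A bound $\|u_{xx}\|\le C$ would give $\|p_\xi\|\le C\|y_\xi\|$ at these parameters by (4), and hence at $(\xi,t_{\max})$. But there $y_\xi=0\ne p_\xi$ by Lem. 3.

For the second claim we use the envelope argument of the classical calculus of variations. For $C^3$ data, $J$ is $C^1$. By Lem. 3, its zero set is covered by countably many $C^1$ graphs $t=c(\xi)$, on which $y_\xi=0$. Suppose that $(\xi_0,c(\xi_0))$ is optimal and $c'(\xi_0)\ne0$. Near time $c(\xi_0)$, the envelope $t\mapsto y(c^{-1}(t),t)$ has velocity $y_t$ and is thus a flight.

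Choose $\xi_1$ near $\xi_0$ with $c(\xi_1)<c(\xi_0)$. Follow $y(\xi_1,\cdot)$ until time $c(\xi_1)$, and then the envelope until time $c(\xi_0)$. This flight is optimal and has the same final position and velocity as the one from $\xi_0$, contradicting Lem. 1(a). So every exceptional time is a critical value of one of the functions $c$, and Sard's theorem applies. ∎

## 3 An Explicit Example

Exceptional times do occur for a point origin in a smooth wind field. Take

$$\overline v=1,\qquad w(x)=\left(\tfrac12\sin^2x_2,\ 0\right),\qquad x_0=0,\qquad t_{\max}=\pi .$$

Let $y(\alpha,t),p(\alpha,t)$ solve the differential equations in (2) with $y=0$ and $p=(\cos\alpha,\sin\alpha)$ at $t=0$. The quotient $y(\alpha,t)/t$ extends smoothly to $t=0$ with value $(\cos\alpha,\sin\alpha)$, so $(\alpha,t)$ are polar coordinates near $x_0$. For small $r>0$, the set $\mathcal K$ of points reachable within time $r$ therefore has the smooth boundary $y(\cdot,r)$. On it $g=r$, and we use $\alpha$ as the boundary coordinate.

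A flight from $x_0$ with duration $T$ and second coordinate $\sigma(t)$ ends at

$$x_1\le A_T[\sigma]:=\int_0^T\Big(\sqrt{1-\sigma_t^2}+\tfrac12\sin^2\sigma\Big)\,dt,$$

with equality exactly when the first component of its air velocity is nonnegative almost everywhere. Let $|\alpha|<\pi/2$. Since $p_1=\cos\alpha>0$ is constant, equality holds for $y(\alpha,\cdot)$. By (2), its second coordinate solves the Euler–Lagrange equation of $A_T$.

For $T\le\pi$ and a variation $\eta\not\equiv0$ with $\eta(0)=\eta(T)=0$, Wirtinger's inequality gives

$$-A_T''[\sigma](\eta,\eta)=\int_0^T\Big(\frac{\eta_t^2}{(1-\sigma_t^2)^{3/2}}-\eta^2\cos2\sigma\Big)dt\ \ge\ \int_0^T(\eta_t^2-\eta^2)\,dt\ \ge\ 0. \tag{5}$$

The left side vanishes only if $T=\pi$, $\eta$ is a multiple of $\sin t$, and $\sigma\equiv0$. So $A_T$ is strictly concave for fixed endpoints, and $y_2(\alpha,\cdot)$ is its unique maximizer. A flight arriving at $y(\alpha,T)$ before time $T$ could be prolonged in the $x_1$-direction and would exceed this maximum. Hence $y(\alpha,\cdot)$ is the unique optimal flight to $y(\alpha,T)$.

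If $J(\alpha,T)=0$ with $r\le T\le\pi$, then $\eta:=\partial_\alpha y_2$ vanishes at $T$ by Lem. 3. It also satisfies $\eta(0)=0$ and $\eta_t(0)=\cos\alpha\neq0$, and it solves the linearized Euler–Lagrange equation. The left side of (5) is then zero, which forces $(\alpha,T)=(0,\pi)$. Conversely, for $\alpha=0$ the system and its linearization give

$$y=(t,0),\qquad y_\alpha=(0,\sin t),\qquad p_\alpha=(0,\cos t).$$

Thus $t(0)=\pi$ and $J(0,\pi)=0$, whereas $\alpha\notin E$ for $0<|\alpha|<\pi/2$ by Lem. 2. So $t_{\max}=\pi$ is exceptional.

The blow-up is explicit. By (4), $u_{x_2x_2}(t,0)=\cot t\to-\infty$ as $t\uparrow\pi$. The set $\Gamma_\tau$ removes the end of the flight along the axis but no part of its neighbors. By continuity, $u_{xx}$ is unbounded on $\Omega_\tau$ for every $\tau>0$.

## A Appendix

The following is the familiar fact that Jacobi fields on a surface have simple zeros. Its proof uses only (2) and (B2).

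**Lemma 3.** *At every zero of $J$ we have $y_\xi=0$, $p_\xi\ne0$, and $J_t\neq0$.*

*Proof.* From $H=0$ we get $p^Ty_t=1$. The pair $(y_\xi,p_\xi)$ solves the linearization of (2). In particular,

$$\partial_ty_\xi=w_xy_\xi+H_{pp}\,p_\xi,$$

where $H_{pp}$ is a positive multiple of the orthogonal projection onto $p^\perp$. Together with $p_t=-w_x^Tp$, this shows that $p^Ty_\xi$ is constant in time. Differentiating $y(\xi,g(\xi))=\xi$ and multiplying by $p_0^T$ shows that the constant is zero. Hence $J=\det(y_\xi,y_t)$ vanishes only where $y_\xi=0$.

At such a point $p_\xi\ne0$, because $(y_\xi,p_\xi)$ solves a linear system and is nonzero initially. Differentiating $H(y,p)=0$ in $\xi$ gives $p_\xi^Ty_t=0$ there, so $p_\xi$ is not parallel to $p$. Thus $\partial_ty_\xi=H_{pp}\,p_\xi$ is a nonzero vector in $p^\perp$. Since $y_t\notin p^\perp$, we conclude that $J_t=\det(\partial_ty_\xi,y_t)\ne0$. ∎
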